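# Rank collapse and the limits of entropy regularization for Wasserstein barycenters of small-batch covariance matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Wasserstein barycenter is a natural way to merge covariance estimates. Tong and Kobayashi observed numerically that entropy regularization can lower its Kullback–Leibler prediction error when the dimension is high and the samples are small. We determine how far this improvement goes for $m$ independent Gaussian batches of size $N$ in dimension $n>N$. For standard normal data with $N=o(n/\log n)$ and $m$ of order $(n/N)^3$, the unregularized barycenter becomes nonsingular at the sharp threshold $m=16n^3/(N(N+1)^2)$. We also find its limiting spectrum in this regime, with and without regularization. For standard normal data and $n/N\le m\le (n/N)^3$, its expected rank has exact order $n^{1/10}m^{3/10}N^{9/10}$. When $N\le n/2$, order $(n/N)^3$ batches are necessary for nonsingularity under every positive definite covariance. Finally, for covariances of bounded condition number, no number of batches and no regularization parameter improves the expected error of the best scalar matrix by more than $O(\sqrt{nN})$. This order is attained.

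## 1. Introduction

Merging estimates computed from separate batches of data is a routine task in statistics. When the estimates are normal distributions, one can merge them by taking their Wasserstein barycenter [1]. The entropy-regularized transport cost between normal distributions has a closed form [8, 12, 14, 20], so the regularized barycenter solves an explicit matrix problem.

Tong and Kobayashi [20, Section 6.2] used this barycenter as a covariance estimator. They averaged three sample covariance matrices and measured the Kullback–Leibler divergence from the true distribution. A well-chosen regularization parameter $\lambda$ reduced the error, most visibly when the dimension was large relative to the batch size. They suggested that entropy regularization is statistically efficient, and left a proof open.

We follow their experiment into the regime where the dimension $n$ exceeds the batch size $N$. Their own simulations have $N>n$, so our results do not conflict with their tables. For $m$ independent centered Gaussian batches, we prove the following.

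- **A cubic threshold.** The pooled sample covariance is nonsingular as soon as $m\ge n/N$. For the unregularized barycenter of standard normal data, with $N=o(n/\log n)$ and $m\asymp(n/N)^3$, the threshold is $16n^3/(N(N+1)^2)$. Below it the prediction error is infinite with high probability, so every $\lambda>0$ is an improvement. Theorem 3.1 describes the barycenter in operator norm for $\lambda=0$ and for $\lambda\asymp(N/n)^2$.
- **The rank below the threshold.** For $mN\ge n$ and every positive definite covariance, the expected rank is at most $N+1+2\sqrt2\,(nmN^3)^{1/4}$ (Theorem 4.3). For the identity covariance and $n/N\le m\le(n/N)^3$, its exact order is $n^{1/10}m^{3/10}N^{9/10}$ (Theorem 5.5).
- **A limit on regularization.** Suppose that the covariance has bounded condition number. Even if $\lambda$ is chosen with knowledge of the data and the truth, the expected gain over the best scalar matrix is $O(\sqrt{nN})$, uniformly in $m$. This order is attained (Theorem 6.1). The error of the best scalar matrix can itself be of order $n$.

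Section 2 contains the definitions. Section 3 locates the threshold, Sections 4 and 5 treat the rank, and Section 6 treats the prediction error.

Several earlier works are close to ours. The limit theory of [13] concerns positive definite barycenters. Reference [15] uses barycenters of rank-one matrices for matrix recovery, and [22] constructs singular barycenters in infinite dimension. The best general rank bound that we know for our model is the Barvinok–Pataki bound [4, 18]. It gives $r(r+1)\le mN(N+1)$ for the rank $r$, and is uninformative beyond $m\asymp(n/N)^2$.

At the endpoint $N=1$, $m=n$, our rank is of order $n^{2/5}$, and we claim no priority for this exponent. It was predicted for vector spin glasses in [2, 11], and the corresponding Max-Cut relaxation is studied rigorously in [5, 23]. Our lower bound on the rank follows the heuristic of [2], which balances a finite-rank loss against a spectral loss. The normalization of a spectral trial matrix is borrowed from [17]. A truncated semicircle law appears heuristically for quantum state tomography in [19]. To our knowledge, the threshold, the dependence of the rank on $m$ and $N$, and the bounds for general covariances are new.

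## 2. Preliminary

In this section, we define the estimator and collect standard tools. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $|B|$ for a determinant. The letters $c,C$ denote positive constants, which are absolute unless stated otherwise.

**Definition 2.1 (Batches).** Let $\Sigma\succ0$ and $N\le n$. Let $X_1,\dots,X_m$ be $n\times N$ matrices whose columns are independent with law $\mathcal N(0,\Sigma)$. Put
$$M=mN,\qquad X=(X_1,\dots,X_m),\qquad S_i=X_iX_i^{\mathsf T}/N,\qquad \bar S=XX^{\mathsf T}/M .$$

**Definition 2.2 (Entropy-regularized barycenter).** For $\lambda\ge0$, let
$$g_\lambda(t)=\frac1{\sqrt{t+\lambda^2}+\lambda},\qquad h_\lambda(t)=\int_0^tg_\lambda,\qquad Q_i=\frac{X_i^{\mathsf T}BX_i}{N}.$$
The barycenter $B_\lambda$ minimizes, over $B\succeq0$, the convex function
$$J_\lambda(B)=\operatorname{tr}B-2\lambda\log|B|-\frac1m\sum_i\operatorname{tr}h_\lambda(Q_i).$$
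The logarithm is omitted when $\lambda=0$.

By [20, Theorem 3.3], $J_\lambda(B)$ is the average regularized cost between $\mathcal N(0,B)$ and the $\mathcal N(0,S_i)$, with entropy weight $4\lambda$, after terms independent of $B$ are discarded. In this form it remains finite for singular $S_i$.

**Definition 2.3 (Prediction error).** We put
$$\operatorname{Err}(B)=\mathrm{KL}\big(\mathcal N(0,\Sigma)\,|\,\mathcal N(0,B)\big)=\tfrac12\{\operatorname{tr}(\Sigma B^{-1})-n+\log|B|-\log|\Sigma|\},$$
with value $+\infty$ for singular $B$.

Define
$$T_i=X_ig_\lambda(Q_i)X_i^{\mathsf T}/N,\qquad T=\frac1m\sum_iT_i .$$
For $\lambda>0$, the function $J_\lambda$ is coercive and has a positive definite Hessian. Thus $B_\lambda$ is the unique solution of
$$T=I-2\lambda B^{-1},\tag{1}$$
which is the fixed-point equation of [8, 14]. By the implicit function theorem, $B_\lambda$ is real analytic in $X$. We denote its eigenvalues by $b_1\ge\dots\ge b_n$ and its eigenvectors by $v_j$. The eigenvalues of $T$ are then $t_j=1-2\lambda/b_j\in[0,1)$.

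For $\lambda=0$, a matrix $B\succeq0$ with all $Q_i\succ0$ is optimal if $I-T\succeq0$ and $B(I-T)=0$.

**Lemma 2.4.** *Almost surely, $B_0$ is unique, its rank $r$ is at least $N$, and $B_\lambda\to B_0$ as $\lambda\downarrow0$. In particular, $t_j\to1$ for $j\le r$. If $M\ge n$ and $\lambda>0$, then $B_\lambda$ almost surely has simple eigenvalues.*

*Proof.* Replace $\operatorname{tr}B$ in $J_0$ by $\operatorname{tr}(\Omega B)$, where $\Omega\succ0$. The minimum is concave in $\Omega$, and every minimizer is a supergradient. Hence, for each $X$, the minimizer is unique for almost every $\Omega$. The modified problem is equivalent to the original one with data $\Omega^{-1/2}X$, so Fubini's theorem gives uniqueness for almost every $X$.

If some $Q_i$ were singular at $B_0$, adding $tI$ would decrease $J_0$ by a positive multiple of $\sqrt t$ for small $t$. Thus $r\ge N$.

The convex function $\tilde J_\lambda=J_\lambda+2\lambda\log|\cdot|$ dominates $J_0$ and has gradient $2\lambda B_\lambda^{-1}$ at $B_\lambda$. Therefore
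$$J_0(B_\lambda)\le\tilde J_\lambda(B_0)+2\lambda n\longrightarrow J_0(B_0).$$
Coercivity and uniqueness give $B_\lambda\to B_0$.

The discriminant of $B_\lambda$ is analytic in $X$, so the last claim needs only one example. Let the first $n$ columns of $X$ be $x_je_j$ with distinct $x_j>0$, and let the others vanish. Then (1) has a diagonal solution whose $j$th entry $b$ satisfies
$$1=2\lambda/b+x_j^2g_\lambda(x_j^2b/N)/M .$$
The right side is strictly increasing in $x_j$, so the entries are distinct. ∎

**Lemma 2.5 (Known results).**

(a) [7] *Let $G$ be a standard Gaussian $p\times q$ matrix with $p\le q$. Its singular values lie within $\sqrt p+t$ of $\sqrt q$ with probability at least $1-2e^{-t^2/2}$. Also, $E\|G\|^2\le(\sqrt p+\sqrt q)^2+1$.*

(b) [16] *Let $\mathcal G$ have standard Gaussian measure at least $1/2$. If $F$ is $L$-Lipschitz on $\mathcal G$ and $\mu$ is a median of $F$ given $\mathcal G$, then $P(\mathcal G\cap\{|F-\mu|>tL\})\le8e^{-t^2/4}$.*

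(c) [21] *Consider independent positive semidefinite operators in dimension $D$, each of norm at most $L$, whose sum has mean $\mu\,\mathrm{Id}$. For $\varepsilon\le1$, the sum is within $\varepsilon\mu$ of its mean with probability at least $1-2De^{-\varepsilon^2\mu/(3L)}$.*

(d) *If $f:\mathbb R\to\mathbb R$ is $L$-Lipschitz and $A,A'$ are symmetric, then $\|f(A)-f(A')\|_F\le L\|A-A'\|_F$.*

## 3. The Threshold for Nonsingularity

In this section, $\Sigma=I$ and $m$ is of order $(n/N)^3$. Put
$$H=\sqrt{M/n}\,(\bar S-I),\qquad f_\ell(x)=\tfrac12\big(x+\sqrt{x^2+4\ell}\big),$$
so that $f_0$ is the positive part. Let $w$ have the semicircle law on $[-2,2]$. When $n\to\infty$ and $n/M\to0$, the spectral distribution of $H$ converges to the law of $w$ [3]. By Lemma 2.5(a), we also have $\|H\|\le2+o_P(1)$.

**Theorem 3.1.** *Let $\Sigma=I$ and $n\to\infty$, with*
$$\frac{N\log n}{n}\to0,\qquad \sigma_n^2:=\frac{4n^3}{mN(N+1)^2}\to\sigma^2\in(0,\infty).$$
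*Fix $\ell\ge0$, let $\lambda=\ell N(N+1)/(4n^2)$, and define $a$ by $Ef_\ell(a+\sigma w)=1$. Then*
$$\Big\|\frac nNB_\lambda-f_\ell(aI+\sigma H)\Big\|\to0\quad\text{in probability.}$$
*For $\ell=0$, we also have $r/n\to P(a+\sigma w>0)$ in probability.*

*Proof.* We solve a modified equation that is nearly linear, and then show that the modification is inactive. Constants may depend on $\sigma$ and $\ell$. Put $\varepsilon=(N\log n/n)^{1/4}$, and write $A^\circ$ for the traceless part of $A$. Note that $m\le Cn^3$ and $n/M\asymp(N/n)^2$.

*Step 1: a good event.* On traceless symmetric matrices, define
$$\mathcal B_X\Delta=((N+1)M)^{-1/2}\,(X_i^{\mathsf T}\Delta X_i)_{i\le m}.$$
Let $\mathcal G$ be the event that
$$\max_i\|X_i\|\le2\sqrt n,\quad \|X\|\le2\sqrt M,\quad\|H\|\le3,\quad\|\mathcal B_X^*\mathcal B_X-\mathrm{Id}\|\le\varepsilon .$$
We claim that $P(\mathcal G)\to1$. Lemma 2.5(a) handles the first three conditions.

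Since $E\|X_i^{\mathsf T}\Delta X_i\|_F^2=N(N+1)\|\Delta\|_F^2$, the operator $\mathcal B_X^*\mathcal B_X$ is a sum of $m$ independent positive operators with total mean $\mathrm{Id}$. Multiply the $i$th one by the indicator of $\|X_i\|\le2\sqrt n$. The mean changes by an exponentially small amount, and it remains scalar by orthogonal invariance. Each term now has norm at most $16n^2/((N+1)M)\le CN/n$. As $\varepsilon^2n/N=\varepsilon^{-2}\log n$, Lemma 2.5(c) proves the claim.

*Step 2: the modified equation.* Take $\ell'\in[\ell/2,2\ell]$ and $\lambda'=\ell'N(N+1)/(4n^2)$. Let $\psi=2(1-g_{\lambda'})$ on $[1-\varepsilon,1+\varepsilon]$, and extend it continuously to $\mathbb R$ with slope one. Then $|\psi'-1|\le C\varepsilon$ and $|\psi(1)|\le C\varepsilon$.

Put $K=f_{2\ell}(6\sigma+3)$ and $\mathcal A=\{0\preceq A\preceq KI:\operatorname{tr}A=n\}$. For $A\in\mathcal A$, define
$$q_i=\frac{X_i^{\mathsf T}AX_i}n,\qquad R(A,X)=\Big(\frac n{(N+1)M}\sum_iX_i\psi(q_i)X_i^{\mathsf T}-A\Big)^{\!\circ}.$$
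Thus $R=\nu\mathcal B_X^*(\psi(q_i))_i-A^\circ$, where $\nu=n/\sqrt{(N+1)M}\le C\varepsilon$. For $A,A'\in\mathcal A$ and $X,X'\in\mathcal G$, we have
$$\|R(A,X)-R(A',X)\|_F\le C\varepsilon\|A-A'\|_F,\tag{2}$$
$$\|R(A,X)-R(A,X')\|_F\le \frac C{\sqrt n}\Big(\varepsilon+\max_i\|\psi(q_i)\|\Big)\|X-X'\|_F .\tag{3}$$

For (2), observe that $\nu(q_i-q_i')_i=\mathcal B_X(A-A')$, and apply Lemma 2.5(d) to $\psi(t)-t$.

For (3), first change the outer factors $X_i$ while keeping $\psi(q_i)$ fixed. This contributes at most $2\sigma_nn^{-1/2}\max_i\|\psi(q_i)\|\,\|X-X'\|_F$. Then change the $q_i$, using $\|q_i-q_i'\|_F\le4Kn^{-1/2}\|X_i-X_i'\|_F$ and $\nu\|\mathcal B_{X'}^*\|\le C\varepsilon$.

Let
$$\mathcal P(Z)=\arg\min_{A\in\mathcal A}\{\tfrac12\|A-Z\|_F^2-\ell'\log|A|\}.$$
This proximal map is $1$-Lipschitz. By (2), for large $n$ and $X\in\mathcal G$, there is a unique solution $\hat A$ of
$$\hat A=\mathcal P(Z),\qquad Z=\sigma_nH-\hat R,\qquad\hat R=R(\hat A,X).$$
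On $\mathcal G$, the map $X\mapsto H$ is $4n^{-1/2}$-Lipschitz and $\|\psi(q_i)\|\le C$. Hence (2) and (3) show that $X\mapsto\hat A$ is $Cn^{-1/2}$-Lipschitz on $\mathcal G$. From now on, $q_i$ is evaluated at $\hat A$.

*Step 3: two applications of concentration.* For unit $u\in\mathbb R^N$, the function $u^{\mathsf T}q_iu$ is $Cn^{-1/2}$-Lipschitz on $\mathcal G$. Its conditional law does not depend on $(i,u)$, because the construction is invariant under permutations of the batches and right rotations of each batch.

Apply Lemma 2.5(b) to every $i$ and to a $1/4$-net of size at most $9^N$. Outside a subset of $\mathcal G$ of probability at most $n^{-2}$, all $q_i$ lie within $C\sqrt{(N+\log n)/n}=O(\varepsilon^2)$ of one scalar matrix. That scalar is $1+O(\varepsilon^2)$, since
$$\frac1M\sum_i\operatorname{tr}q_i=\frac1n\operatorname{tr}(\hat A\bar S)=1+O(N/n).$$
Therefore the event $\mathcal G'=\mathcal G\cap\{\max_i\|q_i-I\|\le\varepsilon/2\}$ satisfies $P(\mathcal G\setminus\mathcal G')\le n^{-2}$.

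On $\mathcal G'$ we have $\|\psi(q_i)\|\le C\varepsilon$. Now (2) and (3) show that $X\mapsto\hat R$ is $C\varepsilon n^{-1/2}$-Lipschitz there. By invariance under left rotations, the conditional law of $u^{\mathsf T}\hat Ru$ is the same for all unit $u\in\mathbb R^n$. Lemma 2.5(b) and a net of size $9^n$ put $\hat R$ within $C\varepsilon$ of a scalar matrix, outside a further event of probability $n^{-2}$. Since $\hat R$ is traceless, we obtain
$$\max_i\|q_i-I\|\le\varepsilon,\qquad\|\hat R\|\le C\varepsilon.\tag{4}$$

When $\ell>0$, we need (4) for all $\ell'$ at once. Let $A_1,A_2$ be the values of $\mathcal P(Z)$ for parameters $\ell_1,\ell_2$ and the same $Z$. Adding their optimality conditions gives
$$\|A_1-A_2\|_F^2\le\langle\ell_1A_1^{-1}-\ell_2A_2^{-1},A_1-A_2\rangle\le n(\sqrt{\ell_1}-\sqrt{\ell_2})^2 .$$
Also, $\psi$ changes uniformly by at most $C|\ell_1-\ell_2|N^2/n^2$. By (2), $\hat A$ and $\hat R$ are therefore $C\sqrt n$-Lipschitz in $\ell'$. A union bound over a grid of mesh $1/n$ gives (4) for all $\ell'$, with probability tending to one.

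*Step 4: identification.* On this event, choose $a'$ with $\operatorname{tr}f_{\ell'}(a'I+Z)=n$. We have $-C\le a'\le1+\|Z\|$, so $f_{\ell'}(a'I+Z)\prec KI$. This matrix satisfies the optimality conditions for $\mathcal P(Z)$, and thus equals $\hat A$.

Put $Y=\hat A-a'I-Z=f_{\ell'}(-a'I-Z)$. Then $Y\succeq0$ and $\hat AY=\ell'I$. By (4) and the definition of $R$, there is a scalar $\rho$ such that
$$\frac1M\sum_iX_ig_{\lambda'}(q_i)X_i^{\mathsf T}+\frac{N+1}{2n}Y=\rho I .$$
The left side shows that $\rho=1+O(\varepsilon)$.

Let $B=\rho^2(N/n)\hat A$. Since $g_{\rho\lambda'}(\rho^2t)=g_{\lambda'}(t)/\rho$, the matrix $T$ at $B$ with parameter $\rho\lambda'$ satisfies
$$I-T=\frac{N+1}{2n\rho}Y\succeq0,\qquad B(I-T)=2\rho\lambda'I .$$
Hence $B=B_{\rho\lambda'}$. If $\ell>0$, then $\rho$ is continuous in $\ell'$, so we can choose $\ell'=\ell+O(\varepsilon)$ with $\rho\lambda'=\lambda$. If $\ell=0$, this equality is automatic.

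The semicircle law now gives $a'\to a$. A continuous function of a symmetric matrix is uniformly continuous in operator norm on bounded sets, by polynomial approximation. This proves the first assertion. For $\ell=0$, the rank is the number of eigenvalues of $Z$ above $-a'$, which proves the second. ∎

**Corollary 3.2.** *Let $\Sigma=I$, $N=o(n/\log n)$ and $mN(N+1)^2/n^3\to\alpha\in(0,\infty)$. With probability tending to one, $B_0$ is nonsingular if $\alpha>16$ and singular if $\alpha<16$. In the second case, $\operatorname{Err}(B_\lambda)<\operatorname{Err}(B_0)=\infty$ for every $\lambda>0$.*

*Proof.* Here $\sigma=2/\sqrt\alpha$. If $\sigma<1/2$, then $a=1$ and $(n/N)B_0\succeq(1-2\sigma-o_P(1))I$. If $\sigma>1/2$, then $a\le1$ gives $P(a+\sigma w>0)<1$. ∎

## 4. A Rank Bound for Every Covariance Matrix

In this section, $\Sigma\succ0$ is arbitrary and $M\ge n$. We use entropy regularization as a tool, since it makes the barycenter a smooth function of the data. The objective is nearly flat in many directions, so the leading eigenspace of $B_\lambda$ responds strongly to the data. Gaussian integration by parts limits this response.

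Fix $\lambda>0$. Write $B=B_\lambda$, let $\mathcal K$ be the Hessian of $J_\lambda$ at $B$, and put
$$\mathcal L_B\Delta=B\Delta+\Delta B,\qquad \Delta_{jl}=\frac{v_jv_l^{\mathsf T}+v_lv_j^{\mathsf T}}{\sqrt2},\qquad\phi(x)=\frac x{1-x}.$$
Let $\Pi_i$ be the orthogonal projection onto the range of $B^{1/2}X_i$, and define
$$\theta_{jl}=\frac1m\sum_i(v_l^{\mathsf T}T_iv_l)(1-v_j^{\mathsf T}\Pi_iv_j)\in[0,t_l].$$

**Lemma 4.1.** *We have $2\mathcal K^{-1}\succeq\mathcal L_B$, and $\langle\Delta_{jl},\mathcal K\Delta_{jl}\rangle\le(1-\theta_{jl})/b_j$ for $j\ne l$.*

*Proof.* Fix a batch $i$, and let $(\mu_p,u_p)$ be the eigenpairs of $Q_i$. Put
$$w_p=X_iu_p/\sqrt N,\qquad y_p=\sqrt{\mu_p+\lambda^2},\qquad g_p=g_\lambda(\mu_p).$$
The divided difference of $g_\lambda$ at $\mu_p,\mu_q$ is $-g_pg_q/(y_p+y_q)$. Thus the second derivative of $-\operatorname{tr}h_\lambda(Q_i)$ in the direction $\Delta$ is
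$$\sum_{p,q}\frac{g_pg_q}{y_p+y_q}(w_q^{\mathsf T}\Delta w_p)^2 .$$

Suppose that $\Delta=VB+BV^{\mathsf T}$. The inequality $(x+x')^2/(y+y')\le x^2/y+x'^2/y'$ bounds the last sum by
$$2\sum_{p,q}\frac{g_pg_q}{y_p}(w_q^{\mathsf T}VBw_p)^2 .$$
We have $\sum_qg_qw_qw_q^{\mathsf T}=T_i$. The vectors $B^{1/2}w_p$ are orthogonal with squared lengths $\mu_p$, and $g_p\mu_p/y_p\le1$. Consequently,
$$\langle\Delta,\mathcal K\Delta\rangle\le2\lambda\|B^{-1/2}\Delta B^{-1/2}\|_F^2+\frac2m\sum_i\operatorname{tr}(T_iVB^{1/2}\Pi_iB^{1/2}V^{\mathsf T}).$$

For symmetric $V$, equation (1) bounds the right side by
$$4\operatorname{tr}((I-T)VBV)+2\operatorname{tr}(TVBV)\le4\operatorname{tr}(VBV)=2\langle\Delta,\mathcal L_B^{-1}\Delta\rangle .$$
This proves the first claim. For $V=v_lv_j^{\mathsf T}/(\sqrt2b_j)$, we have $\Delta=\Delta_{jl}$, and the right side equals $\{(1-t_l)+(t_l-\theta_{jl})\}/b_j$. ∎

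The next lemma applies the Stein–Haff method [10] to a spectral projection of the barycenter.

**Lemma 4.2.** *Let $N<k<n$ and $\beta=1-N/k$. For every $\lambda>0$,*
$$E\sum_{l>k}\phi(\beta t_l)\le\sqrt{nM}+\frac{n+1}2 .$$
*If $\Sigma=I$, the last term can be replaced by $(k+1)/2$.*

*Proof.* We first differentiate $B$ along $X\mapsto LX$, where $L=I+tV$. Substituting $B'=L^{\mathsf T}BL$ restores the original data and changes the linear term of $J_\lambda$ to $\operatorname{tr}((L^{\mathsf T}L)^{-1}B')$. Hence
$$\dot B=\mathcal K^{-1}(V+V^{\mathsf T})-V^{\mathsf T}B-BV.\tag{5}$$

For symmetric $\Delta$, write $2\Sigma\mathcal L_\Sigma^{-1}\Delta=\Delta+\Theta(\Delta)$. In an eigenbasis of $\Sigma$, the map $\Theta$ multiplies the $(p,q)$ entry by $(\Sigma_{pp}-\Sigma_{qq})/(\Sigma_{pp}+\Sigma_{qq})$. Thus $\Theta(\Delta)$ is antisymmetric and $\|\Theta(\Delta)\|_F\le\|\Delta\|_F$. It vanishes when $\Sigma=I$.

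The sum of the $k$ largest eigenvalues is a convex function of a symmetric matrix. Convolve it with a smooth, compactly supported, radial probability density. Let $F$ and $\mathcal D$ be the gradient and Hessian of the result at $B$. Then $0\preceq F\preceq I$, $\operatorname{tr}F=k$ and $\mathcal D\succeq0$. Orthogonal equivariance gives $\mathcal D[\Theta,B]=[\Theta,F]$ for antisymmetric $\Theta$, where brackets denote commutators.

Consider the vector field $\mathcal V(X)=(F+\Theta(F))X$, and write $X=\Sigma^{1/2}G$. Since $\mathcal L_\Sigma^{-1}F=\int_0^\infty e^{-s\Sigma}Fe^{-s\Sigma}ds\succeq0$, we have
$$\langle\Sigma^{-1}X,\mathcal V\rangle=2\operatorname{tr}(X^{\mathsf T}(\mathcal L_\Sigma^{-1}F)X)\le2\operatorname{tr}(\Sigma\mathcal L_\Sigma^{-1}F)\|G\|^2=k\|G\|^2 .$$

The divergence of $\mathcal V$ is $Mk$ plus the trace of the linear map $V\mapsto\dot F+\Theta(\dot F)$. By (5) and cyclicity of the trace,
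$$\operatorname{div}\mathcal V=Mk+\operatorname{Tr}\{\mathcal D(2\mathcal K^{-1}-\mathcal L_B)\}+\operatorname{Tr}\{\Delta\mapsto[\Theta(\Delta),F]\},\tag{6}$$
where both traces are over symmetric matrices. The first trace is nonnegative by Lemma 4.1, and the second is bounded in terms of $n$ alone. Gaussian integration by parts, with a cutoff and Fatou's lemma, therefore gives
$$E\operatorname{div}\mathcal V-Mk\le k(E\|G\|^2-M)\le k(n+2\sqrt{nM}+1).\tag{7}$$

Now shrink the mollifier. The eigenvalues of $B$ are almost surely simple, so
$$F\to P=\sum_{j\le k}v_jv_j^{\mathsf T},\qquad\mathcal D\to\sum_{j\le k<l}\frac{\Delta_{jl}\otimes\Delta_{jl}}{b_j-b_l}.$$
By Fatou's lemma, (7) holds for the limit of (6).

The commutator $[\Theta,P]$ lies in the span of these $\Delta_{jl}$ and has Frobenius norm at most $\|\Theta\|_F$. Thus the last trace in (6) is at least $-k(n-k)$, and it is zero when $\Sigma=I$.

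Lemma 4.1 and the Cauchy–Schwarz inequality give $\langle\Delta_{jl},\mathcal K^{-1}\Delta_{jl}\rangle\ge b_j/(1-\theta_{jl})$. The pair $(j,l)$ therefore contributes at least
$$\frac{2b_j/(1-\theta_{jl})-b_j-b_l}{b_j-b_l}=1+\frac{2b_j}{b_j-b_l}\phi(\theta_{jl})\ge1+2\phi(\theta_{jl})$$
to the first trace. Since $\operatorname{tr}\Pi_i\le N$, we have $k^{-1}\sum_{j\le k}\theta_{jl}\ge\beta t_l$. By Jensen's inequality, the first trace is at least
$$k(n-k)+2k\sum_{l>k}\phi(\beta t_l).$$
Substitution in (7) proves both claims. ∎

**Theorem 4.3.** *For every $\Sigma\succ0$ and $N\le n\le mN$,*
$$E\,r\le N+1+2\sqrt2\,(nmN^3)^{1/4}.$$
*If also $N\le n-2$, then*
$$P(B_0\text{ is nonsingular})\le\frac{9\sqrt{nmN^3}}{(n-N)^2}.$$

*Proof.* Let $\lambda\downarrow0$ in Lemma 4.2. By Lemma 2.4, Fatou's lemma and $\phi(\beta)=(k-N)/N$,
$$E(r-k)_+\le\frac{2\sqrt{nmN^3}}{k-N}.$$
This also holds trivially for $k\ge n$ with $k>N$. For the first assertion, take $k=N+\lceil\sqrt2(nmN^3)^{1/4}\rceil$. For the second, take $k=\lfloor(n+N)/2\rfloor$ and use $(n-k)(k-N)\ge2(n-N)^2/9$. ∎

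Thus, for $N\le n/2$, no covariance matrix allows a nonsingular barycenter with probability bounded away from zero when $m=o((n/N)^3)$. The case $mN<n$ is immediate, because the range of $B_0$ lies in the span of the data.

## 5. The Exact Order of the Rank

In this section, $\Sigma=I$ and $M\ge n$. Let $W=X^{\mathsf T}X/M$. Its nonzero eigenvalues $s_1\ge\dots\ge s_n$ are those of $\bar S$. Let $\mathcal E_p$ be the set of $M\times M$ matrices $\Gamma\succeq0$ of rank at most $p$ whose $m$ diagonal blocks equal $I_N$.

We prepare four lemmas. The first is the familiar multimarginal form of the barycenter problem [1].

**Lemma 5.1.** *Let $d=M^{-1}\sum_i\operatorname{tr}Q_i^{1/2}$, evaluated at $B_0$. For every $p\ge r$,*
$$d=\max_{\Gamma\in\mathcal E_p}\langle W,\Gamma\rangle/M\le s_1 .$$

*Proof.* Optimality under scaling gives $\operatorname{tr}B_0=Nd$ and $J_0(B_0)=-Nd$. Let $B=LL^{\mathsf T}$, where $L$ is $n\times p$. Since $p\ge N$,
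$$\operatorname{tr}Q_i^{1/2}=N^{-1/2}\max\{\langle L,X_iO_i^{\mathsf T}\rangle:O_i\in\mathbb R^{p\times N},\ O_i^{\mathsf T}O_i=I\}.$$
For fixed $O=(O_1,\dots,O_m)$, minimizing the resulting quadratic in $L$ gives $-N\langle W,O^{\mathsf T}O\rangle/M$. The matrices $O^{\mathsf T}O$ range over $\mathcal E_p$. ∎

**Lemma 5.2.** *Let $Z_0\ne0$ be a random matrix with $M$ columns and at least $N$ rows. Suppose that the law of $Z_0^{\mathsf T}Z_0$ is invariant under orthogonal conjugation. There is a matrix $Z=(Z_1,\dots,Z_m)$ such that*
$$Z_i^{\mathsf T}Z_i=\frac{\|Z_0\|_F^2}MI_N,\qquad E\|Z-Z_0\|_F^2\le(N+1)E\|Z_0\|^2 .$$

*Proof.* Put $\Gamma=Z_0^{\mathsf T}Z_0$ and $b^2=\operatorname{tr}\Gamma/M$. Let $Z_i$ be $b$ times a polar factor of the $i$th block of $Z_0$. Then
$$\|Z-Z_0\|_F^2=\sum_i\|\Gamma_{ii}^{1/2}-bI\|_F^2\le b^{-2}\sum_i\|\Gamma_{ii}-b^2I\|_F^2 .$$
The last sum is the squared norm of the projection of $\Gamma^\circ$ onto the traceless block-diagonal matrices. These occupy a fraction at most $(N+1)/M$ of the dimension of the traceless symmetric matrices, on which the orthogonal group acts irreducibly. Given the spectrum of $\Gamma$, the right side therefore has mean at most
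$$(N+1)\operatorname{tr}\Gamma^2/\operatorname{tr}\Gamma\le(N+1)\|\Gamma\|.\qquad∎$$

**Lemma 5.3.** *For $0<\eta\le1/4$, put $U=\sum_{j\le n}\phi((1-2\eta)s_j/s_1)$, $\chi=\sqrt{nM}$ and $\tau=\eta M+\sqrt M$. Then*
$$E|U-\chi|\le C(\sqrt{\chi\tau}+\tau+1/\eta).$$

*Proof.* On $x_1>\dots>x_n>0$, the variables $x_j=Ms_j$ have density proportional to
$$\prod_jx_j^{(M-n-1)/2}e^{-x_j/2}\prod_{j<l}(x_j-x_l).$$
Put $z=x_1/(1-2\eta)$ and $u_j=x_j/(z-x_j)$, so that $U=\sum_ju_j$. Integrate by parts against the field $V_j=zu_j$, whose boundary flux vanishes. We have
$$V_j/x_j=1+u_j,\qquad (V_j-V_l)/(x_j-x_l)=(1+u_j)(1+u_l).$$
Moreover, $\partial_jV_j=(1+u_j)^2$ for $j\ge2$, and $\partial_1V_1=1+u_1$. The resulting identity is
$$E\Big[(n+U)(M+U)-zU+\sum_{j\ge2}u_j(1+u_j)-u_1(1+u_1)\Big]=0 .$$

Let $\zeta=(z-(\sqrt n+\sqrt M)^2)_+$. Completing the square gives $E(U-\chi)^2\le E\zeta U+\eta^{-2}$. Since $\zeta U\le\zeta\chi+\zeta^2/2+(U-\chi)^2/2$, we obtain
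$$E(U-\chi)^2\le2\chi E\zeta+E\zeta^2+2\eta^{-2}.$$
Finally, Lemma 2.5(a) gives $E\zeta^2\le C\tau^2$. ∎

Let $W'=(G+G^{\mathsf T})/\sqrt{2M}$, where $G$ is a standard Gaussian $M\times M$ matrix. The next lemma bounds the cost of a rank constraint for $W'$.

**Lemma 5.4.** *If $4N\le p\le M$, then, with probability at least $0.9$,*
$$\max_{\Gamma\in\mathcal E_p}\frac{\langle W',\Gamma\rangle}M\le2-\frac N{8p}+\frac C{\sqrt m}.$$

*Proof.* The maximum is $\sqrt{2/M}$-Lipschitz in $G$, so it suffices to bound its mean. Write $\Gamma=\sum_{j\le p}\mu_jw_jw_j^{\mathsf T}$, with decreasing $\mu_j\ge0$ and orthonormal $w_j$. Dropping nonpositive cross terms and using $x^2\ge2x-1$, we get
$$\|\Gamma-\Gamma'\|_F^2\le\sum_j(\mu_j^2+\mu_j'^2-2\mu_j\mu_j'\langle w_j,w_j'\rangle^2)\le2\sum_j\|\mu_jw_j-\mu_j'w_j'\|^2 .$$
By the Sudakov–Fernique inequality, we may replace $\langle W',\Gamma\rangle$ by $2M^{-1/2}\sum_j\mu_j\langle\xi_j,w_j\rangle$, where the $\xi_j\in\mathbb R^M$ are independent standard Gaussian vectors.

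Let $\Xi_i$ be the $N\times p$ row blocks of $(\xi_1,\dots,\xi_p)$, with columns $\xi_{ij}$. The row blocks of $(\sqrt{\mu_j}w_j)_j$ have orthonormal rows. Hence the new process, divided by $M$, is at most
$$\frac2M\sum_i\operatorname{tr}\big(\Xi_i\operatorname{diag}(\mu/M)\Xi_i^{\mathsf T}\big)^{1/2}\le\frac1M\sum_i\operatorname{tr}\Lambda_i+\sum_j\frac{\mu_j}My_j,\tag{8}$$
where
$$\Lambda_i=(\Xi_i\Xi_i^{\mathsf T}/p)^{1/2},\qquad y_j=\frac1M\sum_i\xi_{ij}^{\mathsf T}\Lambda_i^{-1}\xi_{ij}.$$
Here we used $2\operatorname{tr}Q^{1/2}\le\operatorname{tr}\Lambda+\operatorname{tr}(\Lambda^{-1}Q)$.

The $y_j$ are exchangeable, with mean $\bar y=E\operatorname{tr}\Lambda_1/N$. The variable $\xi_{ij}^{\mathsf T}\Lambda_i^{-2}\xi_{ij}/p$ has law $\mathrm{Beta}(N/2,(p-N)/2)$. Two applications of Cauchy–Schwarz give $E(\xi_{ij}^{\mathsf T}\Lambda_i^{-1}\xi_{ij})^2\le N(N+2)$, so $\operatorname{Var}y_j\le3/m$.

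Since $\mu/M$ is a decreasing probability vector, the last sum in (8) is at most $\max_ll^{-1}\sum_{j\le l}y_j$. These averages form a reverse martingale. By Doob's inequality, the supremum of (8) has mean at most $2\bar y+2\sqrt{3/m}$.

It remains to bound $\bar y$. The second and third moments of a centered Wishart matrix are
$$E\operatorname{tr}(\Lambda_1^2-I)^2=\frac{N(N+1)}p,\qquad E\operatorname{tr}(\Lambda_1^2-I)^3=\frac{N(N^2+3N+4)}{p^2}.$$
Using $\sqrt{1+x}\le1+x/2-x^2/8+x^3/16$ and $p\ge4N$, we obtain $\bar y\le1-N/(16p)$. ∎

**Theorem 5.5.** *Let $\Sigma=I$ and $n/N\le m\le(n/N)^3$. Then*
$$c\,n^{1/10}m^{3/10}N^{9/10}\le E\,r\le C\,n^{1/10}m^{3/10}N^{9/10}.$$

*Proof.* Put $\gamma=n/M$ and $\delta=(mN^3/n^3)^{1/10}\le1$. The claimed order is $k_*=n\delta^3\ge N$. Direct calculation gives
$$\eta_*:=N/k_*=\delta^2\sqrt\gamma\ge m^{-2/5},\qquad\eta_*M=\delta^2\chi,\qquad k_*/\eta_*=\delta\chi.\tag{9}$$

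*Upper bound.* Let $k=\lceil4k_*\rceil$. We may assume that $k<n$. Put $\eta=N/k$, $\beta=1-\eta$ and $\beta'=1-2\eta$. By Lemma 4.2 and $\phi(\beta t_j)\le1/\eta$,
$$E\operatorname{tr}\phi(\beta T)\le\chi+2k/\eta.\tag{10}$$
We show that the term $\chi$ is almost exhausted by $\operatorname{tr}\phi(\beta'T)$.

Let $\tilde X=X/\sqrt M$, and let $D$ be block diagonal with blocks $g_\lambda(Q_i)^{-1}$. Then $T=\tilde XD^{-1}\tilde X^{\mathsf T}\prec I$, so $W\prec D$. For every $n\times M$ matrix $Z$,
$$\operatorname{tr}\phi(\beta'T)=\operatorname{tr}\{\tilde X(D/\beta'-W)^{-1}\tilde X^{\mathsf T}\}\ge2\langle Z,\tilde X\rangle-\operatorname{tr}\{Z(D/\beta'-W)Z^{\mathsf T}\}.$$

Put $z=s_1/\beta'$ and $Z_0=\tilde X(zI-W)^{-1}$, so that $z\|Z_0\|^2\le(2\eta)^{-2}$. Applying Lemma 5.2 to $\sqrt zZ_0$ gives a matrix $Z$ for which all $Z_i^{\mathsf T}Z_i$ equal the same scalar matrix, and
$$E\,z\|Z-Z_0\|_F^2\le(N+1)/(4\eta^2)\le k/\eta .$$
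For this $Z$, we have $\operatorname{tr}(ZDZ^{\mathsf T})=\|Z\|_F^2\operatorname{tr}D/M$. As $\lambda\downarrow0$, Lemmas 2.4 and 5.1 give $\operatorname{tr}D/M\to d\le s_1$. Completing the square around $Z_0$ yields
$$\liminf_{\lambda\downarrow0}\operatorname{tr}\phi(\beta'T)\ge2\langle Z,\tilde X\rangle-\operatorname{tr}\{Z(zI-W)Z^{\mathsf T}\}\ge U-z\|Z-Z_0\|_F^2 .$$

Each difference $\phi(\beta t_j)-\phi(\beta't_j)$ is nonnegative, and it tends to $1/(2\eta)$ for $j\le r$. Fatou's lemma and (10) therefore give
$$\frac{E\,r}{2\eta}\le\chi-EU+\frac{3k}\eta .$$
By Lemma 5.3 and (9), $\chi-EU\le Ck/\eta$. Hence $E\,r\le Ck$.

*Lower bound.* Since $r\ge N$, we may assume that $k_*/N$, and thus $n$, exceeds a large absolute constant.

We use eigenvalue rigidity [6, Theorem 2.10 and (2.33)], [9]. Suppose that $n\le M\le n^3$ and $n$ is large. With probability at least $0.9$, the following two statements hold.

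- For $j\le n/2$, the eigenvalue $s_j$ is within $M^{-1/2}$ of the upper $j/n$-quantile of the Marchenko–Pastur law of ratio $\gamma$.
- For $j\le M$, the $j$th largest eigenvalue $s_j'$ of $W'$ is within $M^{-1/2}$ of the upper $j/M$-quantile of the semicircle law.

These quantiles lie at distances of order $\sqrt\gamma(j/n)^{2/3}$ and $(j/M)^{2/3}$ from the respective upper edges. Put $\omega_j=1-s_j/s_1$, with $\omega_j=1$ for $j>n$. Since $M^{-1/2}\le\eta_*$, we obtain
$$c\sqrt\gamma(j/n)^{2/3}-C\eta_*\le\omega_j\le C\sqrt\gamma(j/n)^{2/3}+C\eta_*\qquad(j\le n/2).\tag{11}$$
We have $(j/M)^{2/3}\le\sqrt\gamma(j/n)^{2/3}$, and $\omega_j$ is nondecreasing. It follows that $2-s_j'\le C(\omega_j+\eta_*)$ for every $j\le M$.

Both $W$ and $W'$ are orthogonally invariant, so we may couple them to have the same ordered eigenvectors. On the rigidity event,
$$2I-W'\preceq C(I-W/s_1)+C\eta_*I.\tag{12}$$

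Let $k=\lfloor k_*/2\rfloor$, and apply Lemma 5.2 to the projection $Z_0$ onto the top $k$ eigenvectors of $W$. With probability at least $0.9$, we have $\|Z-Z_0\|_F^2\le20N$. The matrix $(M/k)Z^{\mathsf T}Z$ belongs to $\mathcal E_M$. Thus Lemma 5.1, (9) and (11) give
$$1-d/s_1\le k^{-1}\|Z(I-W/s_1)^{1/2}\|_F^2\le2\omega_k+40N/k\le C\eta_* .$$

Fix $p$ with $4N\le p\le M$, and suppose that $r\le p$. Pairing (12) with a maximizer from Lemma 5.1 produces $\Gamma\in\mathcal E_p$ with $\langle W',\Gamma\rangle/M\ge2-C\eta_*$. On the event of Lemma 5.4, this forces $N/(8p)\le C_1\eta_*$ for an absolute constant $C_1\ge1$.

The last inequality is false for $p=\lfloor k_*/(9C_1)\rfloor$, which is at least $4N$ by our initial reduction. Therefore $r>p$ with probability at least $0.7$. ∎

## 6. A Lower Bound on the Prediction Error

In this section, we ask how much the best $\lambda$ can gain. The benchmark is the error of the best scalar matrix,
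$$\operatorname{Err}_*=\min_{b>0}\operatorname{Err}(bI)=\frac n2\log\frac{\operatorname{tr}\Sigma/n}{|\Sigma|^{1/n}} .$$
Multiplying $\Sigma$ and $\lambda$ by a constant multiplies $B_\lambda$ by the same constant. We may therefore normalize $\operatorname{tr}\Sigma=n$.

**Theorem 6.1.** *Let $\operatorname{tr}\Sigma=n$, and let $\Sigma$ have condition number at most $\kappa$.*

(i) *For all $m\ge1$ and $N\le n$,*
$$E\inf_{\lambda\ge0}\operatorname{Err}(B_\lambda)\ge\operatorname{Err}_*-4\kappa^4\sqrt{nN}.$$

(ii) *If $n\to\infty$ with $\kappa$ fixed, $N=o(n)$, $mN\ge n$ and $\log m=o(n)$, then*
$$\operatorname{Err}(B_{1/2})=\operatorname{Err}_*-\tfrac12\sqrt{N/n}\,\|\Sigma-I\|_F^2+o_P(\sqrt{nN}).$$

*Proof.* (i) By Lemma 2.4, it suffices to consider $\lambda>0$. Write $B=B_\lambda$, $u=2\lambda$ and $x=\operatorname{tr}(B-uI)\ge0$. By (1), the matrix $B-uI=TB$ has rank at most $M$, and
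$$x\le\frac1m\sum_i\operatorname{tr}Q_i^{1/2}\le\sqrt{N\operatorname{tr}(B\bar S)}\le\sqrt{N(u\operatorname{tr}\bar S+\|\bar S\|x)} .$$
Hence $x\le N\|\bar S\|+\sqrt{uN\operatorname{tr}\bar S}$.

Put $c_j=v_j^{\mathsf T}\Sigma v_j\in[1/\kappa,\kappa]$, so that $\sum_jc_j=n$ and
$$2(\operatorname{Err}(B)-\operatorname{Err}_*)=\sum_j(c_j/b_j+\log b_j-1).$$
Let $u'=\max(u,1/\kappa)$ and $b_j'=\max(b_j,1/\kappa)$. The function $b\mapsto c_j/b+\log b$ decreases on $(0,1/\kappa]$, and $0\le b_j'-u'\le b_j-u$. Therefore
$$\frac{c_j}{b_j}+\log b_j\ge\frac{c_j}{b_j'}+\log u'\ge\frac{c_j}{u'}+\log u'-\kappa^2\min\Big(1,\frac{b_j-u}{u'}\Big).$$
Sum over $j$ and use $1/u'+\log u'\ge1$. This gives, simultaneously for all $\lambda$,
$$2(\operatorname{Err}(B)-\operatorname{Err}_*)\ge-\kappa^2\min\Big(M,\ \kappa N\|\bar S\|+\sqrt{\kappa N\operatorname{tr}\bar S}\Big).$$

If $m\le\sqrt{n/N}$, then $M\le\sqrt{nN}$. Otherwise, use $E\|\bar S\|\le3\kappa(1+n/M)$ from Lemma 2.5(a). The second entry of the minimum then has mean at most
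$$3\kappa^2(N+n/m)+\sqrt{\kappa nN}\le7\kappa^2\sqrt{nN}.$$

(ii) Put $\theta=\sqrt{N/n}$ and $B=B_{1/2}=(I-T)^{-1}$. Bernstein's inequality and a net in $\mathbb R^N$ give $\max_i\|X_i^{\mathsf T}X_i/n-I\|=o_P(1)$. Also, $\|\bar S\|=O_P(1)$.

Since $B\succeq I$, we have $g_{1/2}(Q_i)\preceq(1+o_P(1))\theta I$ uniformly in $i$. Thus $\|T\|=O_P(\theta)$ and $\|B-I\|=o_P(1)$. Substituting this back into $Q_i$ gives $\|T-\theta\bar S\|=o_P(\theta)$. Consequently,
$$2(\operatorname{Err}(B)-\operatorname{Err}_*)=-\operatorname{tr}(\Sigma T)-\log|I-T|=-\theta\operatorname{tr}((\Sigma-I)\bar S)+o_P(n\theta).$$
The last trace has mean $\|\Sigma-I\|_F^2$ and variance $O(n/M)$, which proves the claim. ∎

For example, let half of the eigenvalues of $\Sigma$ equal $1/2$ and the other half equal $3/2$. If $N=o(n)$, the best regularized barycenter has expected error at least $(\tfrac14\log\tfrac43-o(1))n$, however many batches are available. On the same data, the inverse Wishart mean and Jensen's inequality give
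$$E\operatorname{Err}(\bar S)\le\frac{n(n+1)}{2(mN-n-1)}\qquad(mN>n+1).$$
The error of the pooled maximum likelihood estimator therefore tends to zero as $m\to\infty$.

## 7. Conclusions and Future Work

We have examined the barycenter estimator of [20] for Gaussian batches that are smaller than the dimension.

- For standard normal data with $N=o(n/\log n)$ and $m\asymp(n/N)^3$, nonsingularity begins at $m=16n^3/(N(N+1)^2)$. Regularization of order $(N/n)^2$ replaces the truncation $f_0$ of the semicircle law by the smooth function $f_\ell$.
- For $N\le n/2$, the cubic order is necessary under every covariance matrix. We proved the constant $16$ and the rank exponent $3/10$ only for $\Sigma=I$. We do not know whether the identity is the most favorable case.
- For covariances of bounded condition number, regularization gains at most order $\sqrt{nN}$ over the best scalar matrix, and this order is attained. The proportional regime $N\asymp n$, which contains the experiments of [20], remains to be analyzed.
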